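\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sep}{\textsc{Separate}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Efficient Learning of Nonlinear Multiclass Classifiers\\ over Mixtures at Every Nasty Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
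\maketitle

\begin{abstract}
Large-margin classifiers over mixtures of logconcave distributions can be learned efficiently from adversarially corrupted data. The known algorithms need a linear target and a noise rate below the smallest mixing weight; for $k$ classes the best known rate is $O(1/k^2)$. We remove both restrictions. We introduce a notion of margin that covers multiclass linear classifiers, Frobenius-bounded networks of any depth, and oblique decision trees. For any mixture of $K$ logconcave distributions with covariances at most $\sigma^2I$ and margin $C_\xi\,\sigma\log(K/\epsilon)$, we obtain error $(\frac32+\xi)\eta+\epsilon$ in time $\poly(d,K,1/\epsilon)$ at every nasty noise rate $\eta$. The weights and the number of classes are arbitrary. The constant $\frac32$ and the order of the margin are both optimal. Higher-order versions of the algorithm trade running time for margin, and statistical query lower bounds match this tradeoff up to a constant factor in the exponent. The algorithm does not recover the components. It learns a metric in which label conflicts can be charged to the adversary.
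\end{abstract}

\section{Introduction}

We study how well a polynomial-time learner can classify when an adversary rewrites a constant fraction of its training set. A recent line of work shows that much is possible if the clean data form a mixture of logconcave distributions and are linearly separable with a margin. Talwar~\cite{Tal20} and Shen~\cite{She25} treated two classes. Adhikari and Zeng~\cite{AZ26} treated $k$ classes, and they tolerate nasty noise of rate $2^{-12}k^{-2}$ when all mixing weights are at least $0.6/k$.

These results share two restrictions. The target must be linear, because the proofs use the optimality conditions of the hinge loss. The noise rate must be below the smallest mixing weight, so it vanishes as the number of classes grows. At higher rates the adversary can erase or forge whole components. Vanishing error is then impossible, and the goal becomes the smallest error that the data allow. For distribution-free binary learning, Blanc~\cite{Bla26} showed that this error is $\frac32\eta$, but his learner needs an oracle for empirical risk minimization. This leads to the following question.
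\begin{quote}
Over a mixture, which multiclass classifiers can be learned in polynomial time with nearly optimal error at every noise rate?
\end{quote}
We give a geometric condition on the component means that suffices and is far weaker than linear separability. We also determine how the running time must grow as the condition is relaxed. The noise model is that of~\cite{BEK02}.

\begin{definition}[Learning with nasty noise]
Let $\D$ be a distribution on $\R^d\times[k]$. A sample $S^0$ of $n$ independent points is drawn from $\D$. An adversary who knows $S^0$ and the algorithm replaces at most $\eta n$ points by arbitrary instance-label pairs. The learner receives the result $S$ and outputs a possibly randomized classifier $h$. Its error is $\err_\D(h)=\Pr(h(x)\ne y)$, over $(x,y)\sim\D$ and the randomness of $h$.
\end{definition}

\subsection{Main results}

\begin{assumption}[Labeled mixture of logconcaves]\label{ass:mix}
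A point of $\D$ is generated by choosing $j\in[K]$ with probability $q_j$, drawing $x\sim\D_j$, and giving it the label $y_j\in[k]$. Each $\D_j$ is logconcave with mean $\mu_j$ and covariance at most $\sigma^2I_d$.
\end{assumption}

\begin{assumption}[$t$-margin $\gamma$]\label{ass:margin}
Let $a\ne b$ be any two labels. Let $M,M'$ be any independent random vectors with values in $\{\mu_j:y_j=a\}$ and $\{\mu_j:y_j=b\}$, respectively. Then some unit vector $v$ satisfies
\[
\E\,|\ip{v}{M-M'}|^t\ge\gamma^t .
\]
\end{assumption}

The weights are unrestricted, and components with the same label may overlap in any way. For $t=1$, Assumption~\ref{ass:margin} says that the convex hulls of the two sets of means are at distance at least $\gamma$. It weakens as $t$ grows, and $t=2$ already reaches well beyond linear models.

\begin{proposition}[Examples]\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
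\item Let $F(x)=g(Wx)\in\R^k$, where $\|W\|_F\le1$ and each coordinate of $g$ is $1$-Lipschitz. If $F_{y_j}(\mu_j)-F_b(\mu_j)\ge\gamma$ for all $j$ and all $b\ne y_j$, the mixture has $2$-margin $\gamma$. This includes multiclass linear classifiers and networks of any width and depth.
\item Suppose that a depth-$r$ decision tree with affine splits labels the means correctly, and that each mean is at distance at least $\gamma$ from the hyperplanes on its path. Then the mixture has $2$-margin $\gamma/\sqrt r$.
\item If differently labeled means are at distance at least $\gamma$, the mixture has $t$-margin $\gamma K^{-2/t}$.
\end{enumerate}
\end{proposition}

Below, $C$ is a universal constant. The algorithms are told neither $\eta$ nor the weights.

\begin{theorem}[Main theorem, polynomial time]\label{thm:main}
Let $0<\epsilon\le\xi\le1$. Suppose that Assumption~\ref{ass:mix} holds and that the mixture has $2$-margin
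\[
\gamma\ge C\xi^{-1/2}\,\sigma\log(2K/\epsilon).
\]
Take $n=(d+\log\frac1\delta)\cdot\poly(K/\epsilon)$. For every noise rate $\eta$, Algorithms~\ref{alg:part} and~\ref{alg:cancel} run in time $\poly(n)$, and the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),nosep]
\item Algorithm~\ref{alg:part} returns a randomized classifier with $\err_\D(h)\le(\frac32+\xi)\eta+\epsilon$.
\item Algorithm~\ref{alg:cancel} returns a deterministic classifier that has error at most $\epsilon$ on every component, except for a set of components of total weight at most $(2+\xi)\eta+\epsilon$.
\end{enumerate}
\end{theorem}

For even $t$, call $\D_j$ \emph{$(t,\sigma_t)$-certifiable} if $\sigma_t^t\|v\|_2^t-\E_{\D_j}\ip{v}{x-\mu_j}^t$ is a sum of squares of polynomials in $v$. Assumption~\ref{ass:mix} gives this with $t=2$ and $\sigma_2=\sigma$. A Gaussian with covariance at most $\sigma^2I_d$ is $(t,\sigma\sqrt t)$-certifiable for every even $t$. The same holds, up to a constant factor, for every $\sigma$-subgaussian distribution~\cite{DHPT25}.

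\begin{theorem}[Main theorem, higher-order margins]\label{thm:high}
Let $t\ge2$ be even and $0<\epsilon\le\xi\le1$. Suppose that Assumption~\ref{ass:mix} holds, that every component is $(t,\sigma_t)$-certifiable, and that the mixture has $t$-margin
\[
\gamma\ge C\xi^{-1/t}\,\sigma_t\,\big(t+\log(K/\epsilon)\big).
\]
Then both conclusions of Theorem~\ref{thm:main} hold with sample size and time $(2d)^{O(t)}\poly(K/\epsilon,\log\frac1\delta)$.
\end{theorem}

In the lower bounds, the learner has access to a distribution $\widetilde\D$ within total variation distance $\eta$ of $\D$, and must succeed with probability $2/3$. On large samples, a nasty adversary of any rate above $\eta$ can imitate $\widetilde\D$ with high probability. A statistical query of tolerance $\tau$ returns $\E_{\widetilde\D}f$ within $\pm\tau$ for a chosen function $|f|\le1$. Call a learner \emph{$t$-bounded} if it uses only statistical queries, at most $2^{d^{1/4}}$ of them, with tolerance at least $d^{-t/8}$.

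\begin{theorem}[Lower bounds]\label{thm:lower}
Let $k=2$, and fix an even $t\ge2$, $\gamma\ge\sqrt t$ and $\eta\in(0,\frac14]$. Let $\mathcal F$ consist of the mixtures of at most four identity-covariance Gaussians whose means are classified by a halfspace with margin $\gamma$. The following hold for all large enough $d$.
\begin{enumerate}[label=(\alph*),nosep]
\item For fixed $c<\frac32$, no learner achieves error $c\eta$ on $\mathcal F$, even if it knows $\widetilde\D$ exactly.
\item No $t$-bounded learner achieves error $(\frac32+(200\gamma)^{-t})\eta$ on $\mathcal F$.
\item For some $K=K(t,\gamma)$, no $t$-bounded learner achieves error $0.49$ on all mixtures of $K$ Gaussians with covariances at most $I_d$ and $4t$-margin $\gamma\log K$, even when $\widetilde\D=\D$.
\end{enumerate}
\end{theorem}

\begin{remark}[The tradeoff is tight]
Theorem~\ref{thm:high} at order $t+2$ attains the error in part (b) once $\gamma$ is large in terms of $t$ and $\eta$, since it only asks for margin $O_{t,\eta}(\gamma^{t/(t+2)}\log\gamma)$. So an excess factor $\xi\approx(\sigma/\gamma)^t$ is attained in time $d^{O(t)}$ and has statistical query cost $d^{\Omega(t)}$. Part (c) shows that an exponent of order $t$ is also needed without noise. In particular, for such learners, Euclidean distance cannot replace the $2$-margin in Theorem~\ref{thm:main}.
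\end{remark}

\begin{remark}[The margin is tight]
Take $K\ge2$ equally likely classes with means $\gamma e_j$ and independent unit-variance Laplace coordinates. Each density is within a factor $e^{\sqrt2\gamma}$ of the centered one. Every classifier therefore has accuracy at most $e^{\sqrt2\gamma}/K$ and error at least $\frac12e^{-\sqrt2\gamma}$. Error $\epsilon\le\frac14$ thus requires $\gamma=\Omega(\log(K/\epsilon))$, even when $\D$ is known.
\end{remark}

\begin{remark}[Implication for linear classifiers]
In the logconcave setting of~\cite{AZ26}, every component has convex support, so the margin condition gives it a single label. Proposition~\ref{prop:examples}(a) then applies. With weights at least $0.6/k$ and $\epsilon\le0.01/k$, the exceptional set in Theorem~\ref{thm:main}(b) is empty for $\xi=\frac15$ and $\eta\le\frac1{4k}$. This gives error $\epsilon$ at the rate $\Omega(1/k)$ asked for in~\cite{AZ26}, although our classifier is not linear.
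\end{remark}

\subsection{Overview of techniques}

{\bfseries Algorithmic design.}\ For $t=2$ we maintain a set $V$ of unit vectors and measure distance by $\max_{v\in V}|\ip{v}{x-x'}|$. If $V$ has size $\poly(K/\epsilon)$, a logconcave component has radius $O(\sigma\log(K/\epsilon))$ in this metric, however $V$ was chosen. It therefore does no harm if the adversary influences $V$. Whenever two large sets with different labels lie in one small ball, we look for a direction that pulls many of their pairs apart, and add it to $V$. The number of close pairs only decreases, so the process stops quickly.

{\bfseries Charging conflicts to the adversary.}\ The main step concerns two sets for which no such direction is found. The search maximizes a sum of nonnegative terms, one for each pair, so dirty points cannot cancel the contribution of clean ones. If both sets had a noticeable clean fraction, the margin would force this sum to be large. Hence one of them is almost entirely dirty. The argument compares fractions inside two sets and never compares $\eta$ with a mixing weight.

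{\bfseries Sample complexity.}\ The bound on $|V|$ does not depend on $n$. All sets that the algorithms can produce thus lie in one class of bounded VC dimension, and a single uniform convergence event handles the adaptivity of the adversary.

\section{Related Work}

The closest work is that of Adhikari and Zeng~\cite{AZ26}, who cluster the sample, prune each cluster by its majority label, and minimize the multiclass hinge loss. Their observation that labels can do part of the work of clustering was our starting point. For two classes, Li~\cite{Li26} improves the tolerance of~\cite{She25} through sum-of-squares reweighting and proves degree barriers for that method. His tolerance remains capped by the pancake density of~\cite{Tal20}, which in general is of the order of the smallest weight. Robust multiclass learning has also been studied under a single Gaussian~\cite{DIM26} or logconcave~\cite{DKM26} marginal. The latter work obtains error $\widetilde O(k\cdot\mathrm{opt})+\epsilon$ for linear classifiers under label noise in polynomial time, without a margin.

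Deterministic classifiers cannot beat $2\eta$ in general~\cite{BEK02}. The value $\frac32\eta$ for randomized ones is due to Blanc~\cite{Bla26}; see also~\cite{KSTV26} on efficient learning at the information-theoretic limit. Our voting rule is the multiclass form of the square rule of Cesa-Bianchi et al.~\cite{CDF99}. We know of no earlier polynomial-time guarantee of error $O(\eta)$ at all noise rates under the assumptions of Theorem~\ref{thm:main}, even for halfspaces.

Clustering algorithms do not reach our regime. They need separation polynomial in $K$ or superpolynomial time~\cite{HL18,KSS18,DKLP25}, or components that are translates of one distribution~\cite{LL22}. For statistical query algorithms this is unavoidable, even with Gaussian components of bounded covariance~\cite{DKPZ23}.

Several tools are borrowed. Semidefinite metric learning goes back to~\cite{XNJR02}, and certifiable moments are used as in~\cite{HL18,KSS18}. Algorithm~\ref{alg:cancel} cancels opposing labels as in the majority algorithm of Boyer and Moore~\cite{BM91}. The lower bounds use the hidden-direction method and Legendre corrections of~\cite{DKS17,DKS18}. Theorem~\ref{thm:lower}(c) adapts the construction of~\cite{DKPZ23}.

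\section{Preliminaries}

We prove Theorems~\ref{thm:main} and~\ref{thm:high} together. Fix an even $t$ and assume that all components are $(t,\sigma_t)$-certifiable. We assume exact arithmetic and eigendecompositions, and suppress the polynomial dependence of running times on the bit length of the input.

\textbf{Gauges.} A \emph{gauge} is a linear functional $A$ on the homogeneous polynomials of degree $t$ in $v\in\R^d$ that is nonnegative on squares and has $A[\|v\|_2^t]=1$. Put
\[
\|z\|_A=A[\ip vz^t]^{1/t}.
\]
Evaluation at a unit vector $u$ is a gauge, with $\|z\|_A=|\ip uz|$; we call it a \emph{direction}. For $t=2$, a gauge is a positive semidefinite matrix of trace one and $\|z\|_A^2=z^\top Az$. The \emph{admissible} gauges are the directions if $t=2$, and all gauges otherwise. For a finite set $V$ of gauges, let $\|z\|_V=\max_{A\in V}\|z\|_A$, with $\|z\|_\emptyset=0$. Let $B_V(c,r)=\{x:\|x-c\|_V\le r\}$, where $r=\infty$ is allowed.

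\textbf{Parameters.} We assume $0<\epsilon\le\xi\le\frac18$ and rescale at the end. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda=(\epsilon/K)^2,\qquad \theta=8^{-t}\xi\lambda^2,\qquad T=\lceil 6/(\theta\lambda^2)\rceil,\qquad \beta=\lambda/T,\\
m=\lceil\epsilon n/K\rceil,\qquad R=4\sigma_t\ln(1/\beta),\qquad L=16R,\qquad H=\theta^{-1/t}L .
\end{gathered}
\end{equation}
Both $T$ and $1/\beta$ are at most $8^t\poly(K/\epsilon)$. For large enough $C$, the hypothesis of either main theorem thus gives $t$-margin
\begin{equation}\label{eq:g0}
\gamma_0:=8L\xi^{-1/t}.
\end{equation}
Note that $\lambda^2H^t=\gamma_0^t$.

\begin{lemma}\label{lem:gauge}
For every gauge $A$, the function $\|\cdot\|_A$ is a seminorm, and $\Pr_{\D_j}(\|x-\mu_j\|_A>R)\le\beta$ for every $j$.
\end{lemma}

\begin{definition}[Regular sample]\label{def:regular}
A \emph{region} is a set $B_0\setminus(B_1\cup\dots\cup B_r)$, where $0\le r\le K/\epsilon$ and the $B_i$ are balls for one set $V$ of at most $T$ admissible gauges. Let $S^0_j$ be the part of $S^0$ drawn from component $j$. We call $S^0$ \emph{regular} if, for every region $\cC$ and every $j$,
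\[
\big|\,|S_j^0\cap\cC|/n-q_j\D_j(\cC)\big|\le\beta/K .
\]
\end{definition}

Write $\mu(x)$ for the mean of the component that generated $x\in S^0$. Apply regularity to the complement of $B_{\{A\}}(\mu_j,R)$, sum over $j$, and use Lemma~\ref{lem:gauge}. For a regular sample this gives
\begin{equation}\label{eq:tail}
\#\{x\in S^0:\|x-\mu(x)\|_A>R\}\le2\beta n\quad\text{for every admissible }A .
\end{equation}

\textbf{Additional notations.} Samples are multisets. Write $S=S_C\cup S_D$, where $S_C\subseteq S^0$ holds the clean points that the adversary left in place and $S_D$ holds the dirty points. For $U\subseteq S$, the \emph{core} $U^\circ$ consists of the clean points of $U$ whose component has at least $\lambda n$ clean points in $U$. Given $V$, a point $x\in S^0$ is \emph{typical} if $\|x-\mu(x)\|_V\le R$. If $V$ has at most $T$ admissible gauges, then by~\eqref{eq:tail} at most $2\beta Tn\le\epsilon n$ points are atypical.

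\section{Algorithm}

Both learners rest on one test, which is applied to two sets with different labels. Its objective is a sum of minima of linear functions of $A$, and the gauges form a bounded spectrahedron of size $(2d)^{O(t)}$. Step~1 is therefore a semidefinite program that can be solved in polynomial time~\cite{GLS88}.

\begin{algorithm}[h]
\caption{$\Sep(U,U')$}\label{alg:sep}
\begin{algorithmic}[1]
\STATE Find a gauge $A$ that maximizes, within additive error $L^t$,
\[
\Phi(A)=\frac1{|U||U'|}\sum_{x\in U}\sum_{x'\in U'}\min\{\|x-x'\|_A^t,\,H^t\}.
\]
\STATE If $\Phi(A)<2L^t$, return ``inseparable''.
\STATE If $t>2$, return $A$.
\STATE If $t=2$, diagonalize $A=\sum_l\kappa_lu_lu_l^\top$. Let $\zeta$ range over a $4$-wise independent family of $\poly(d)$ sign vectors. Return the direction $v=\sum_l\zeta_l\sqrt{\kappa_l}\,u_l$ for which the most pairs have $|\ip v{x-x'}|>8R$.
\end{algorithmic}
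\end{algorithm}

The first learner cuts the space into cells and enlarges $V$ until no cell contains two large label classes that can be separated. It then takes a randomized vote in each cell.

\begin{algorithm}[h]
\caption{Partition and vote}\label{alg:part}
\begin{algorithmic}[1]
\STATE $V\leftarrow\emptyset$.
\STATE Discard all cells and set $\cC_0\leftarrow\R^d$. While $B_V(x,2R)\cap\cC_0$ contains at least $m$ points of $S$ for some $x\in S$, make this set a new cell and remove it from $\cC_0$.
\STATE For $s\ge1$, let $U_{s,a}$ be the points of $S$ in cell $\cC_s$ with label $a$. Run $\Sep(U_{s,a},U_{s,b})$ for all $s$ and $a\ne b$ such that both sets have at least $\lambda n$ points.
\STATE If some call returns a gauge, add one such gauge to $V$ and go to Step 2.
\STATE Return the classifier that on $\cC_s$, $s\ge1$, predicts $a$ with probability proportional to $|U_{s,a}|^2$. On $\cC_0$ it predicts label $1$.
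\end{algorithmic}
\end{algorithm}

A cell boundary may cut through a component. The second learner avoids cells, which yields a guarantee for individual components.

\begin{algorithm}[h]
\caption{Cancel and vote}\label{alg:cancel}
\begin{algorithmic}[1]
\STATE $V\leftarrow\emptyset$ and $\widehat S\leftarrow S$.
\WHILE{some ball $B_V(x,4R)$ with $x\in S$ contains sets $U,U'\subseteq\widehat S$ of $m$ points each, labeled $a$ and $b$ respectively, with $a\ne b$}
\STATE Run $\Sep(U,U')$. If it returns a gauge, add it to $V$. Otherwise remove $U\cup U'$ from $\widehat S$.
\ENDWHILE
\STATE Return the classifier that predicts at $x$ the smallest label carried by at least $m$ points of $\widehat S\cap B_V(x,2R)$, and label $1$ if there is none.
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We analyze the separation test, then the two learners, then the sample size, and finally the lower bounds. All proofs are in the appendix.

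\subsection{Analysis of the Separation Test}

A successful test makes progress on any input, whether or not the points involved are clean.

\begin{lemma}[Progress]\label{lem:progress}
A gauge $A$ returned by $\Sep(U,U')$ is admissible and has $\|x-x'\|_A>8R$ for at least a $\theta/6$ fraction of the pairs in $U\times U'$. Consequently, $|V|\le T$ throughout Algorithms~\ref{alg:part} and~\ref{alg:cancel}.
\end{lemma}

An unsuccessful test exposes dirty points. This is the only place where the margin is used.

\begin{lemma}[Inseparable sets]\label{lem:insep}
Let $S^0$ be regular. Suppose that all points of $U\subseteq S$ have label $a$ and all points of $U'\subseteq S$ have label $b\ne a$. If $\Sep(U,U')$ returns ``inseparable'', then $|U^\circ|\le\xi|U|$ or $|U'^\circ|\le\xi|U'|$.
\end{lemma}

\subsection{Analysis of Algorithms}

The final partition is nearly pure on the clean data. The adversary has to spend about $1/\xi$ dirty points for each clean point that it hides in a cell of another class.

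\begin{proposition}[Purity]\label{prop:pure}
Let $S^0$ be regular and consider the final cells of Algorithm~\ref{alg:part}. There are labels $\ell_s$ with the following property. Call a point of $S_C$ \emph{stray} if it lies in $\cC_0$, or if it lies in some $\cC_s$ with $s\ge1$ and its label is not $\ell_s$. Then at most $2\xi|S_D|+4\epsilon n$ points are stray.
\end{proposition}

\begin{lemma}[Voting]\label{lem:vote}
If $S^0$ is regular, the output of Algorithm~\ref{alg:part} has $\err_\D(h)\le(\frac32+3\xi)\eta+7\epsilon$.
\end{lemma}

In Algorithm~\ref{alg:cancel}, each removal discards almost as many dirty points as clean ones. This limits the weight of the components that can be lost.

\begin{proposition}[Cancellation]\label{prop:cancel}
If $S^0$ is regular, there is a set $J\subseteq[K]$ with $\sum_{j\in J}q_j\le(2+8\xi)\eta+3\epsilon$ such that the output of Algorithm~\ref{alg:cancel} has $\Pr_{\D_j}(h(x)\ne y_j)\le\epsilon$ for all $j\notin J$.
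\end{proposition}

\subsection{Sample Complexity}

The results above are deterministic. It remains to bound the probability of regularity.

\begin{lemma}[Regularity]\label{lem:regular}
Let $d_2=d+1$, and let $d_t=(d+1)^t$ for $t>2$. A sample of size at least $(d_t+\log\frac1\delta)\cdot2^{O(t)}\poly(K/\epsilon)$ is regular with probability at least $1-\delta$.
\end{lemma}

\subsection{Lower Bounds}

Our adversary does three things with one budget. It erases a component that cannot be told from a heavy neighbor, which costs the learner $\eta$. It uses the freed mass to tie the vote on another component, which costs $\eta/2$. It also shapes that mass to conceal a small genuine component. Two lemmas make this precise.

Let $Q$ be a distribution on $\R^r$ and let $Y\in\R^{p\times r}$ have orthonormal columns. Write $Q_Y$ for the law of $Yz+(I_p-YY^\top)g$, where $z\sim Q$ and $g\sim\cN(0,I_p)$ are independent.

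\begin{lemma}[Hidden subspaces]\label{lem:hide}
Fix $r$. For large $p$ there is a family $\mathcal Y$ of at least $2^{p^{1/3}}$ such matrices with the following property. Let $Q$ agree with $\cN(0,I_r)$ on all moments of degree at most $t\ge0$, and let $\chi=\chi^2(Q,\cN(0,I_r))$ be finite. Then for every $f:\R^p\to[-1,1]$, at most $p^{(t+1)/4}$ members of $\mathcal Y$ satisfy
\[
\big|\E_{Q_Y}f-\E_{\cN(0,I_p)}f\big|>\sqrt{2\chi}\;p^{-(t+1)/8}.
\]
\end{lemma}

\begin{lemma}[Moment matching]\label{lem:match}
Let $t\ge2$ be even, $\Delta\ge\sqrt t$ and $0\le\xi\le(50\Delta)^{-t}$. There is a distribution $E$ on $\R$ such that $Q=\xi\cN(\Delta,1)+(1-\xi)E$ agrees with $\cN(0,1)$ on its first $t$ moments and has finite $\chi^2$-divergence from it. For $\xi=0$ one can take $Q=\cN(0,1)$.
\end{lemma}

\section{Conclusion and Limitations}

Over mixtures of logconcave distributions, efficient robust learning needs neither a linear target nor a bound on the mixing weights. A logarithmic $2$-margin gives nearly optimal error at every noise rate, and higher-order margins lead to a tight tradeoff with running time.

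Our learners are improper. For $t=2$ the sample size is linear in $d$, but its degree in $K/\epsilon$ is large, whereas the bound in~\cite{AZ26} is logarithmic in $1/\epsilon$. Logconcavity enters only through Lemma~\ref{lem:gauge}. Under bounded covariance alone the same proof needs a margin polynomial in $K/\epsilon$, and we claim no improvement of the margin in that setting. The computational lower bounds apply to statistical query algorithms. They concern the worst mixture with a given margin, and do not determine the complexity of each configuration of means.

\appendix

\section{Analysis of the Separation Test}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
Nonnegativity and homogeneity are immediate. For $s\in(0,1)$, the binary form $s^{1-t}a^t+(1-s)^{1-t}b^t-(a+b)^t$ is nonnegative by convexity. Every nonnegative binary form is a sum of squares. Substituting $a=\ip vz$ and $b=\ip v{z'}$ and applying $A$ gives
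\[
\|z+z'\|_A^t\le s^{1-t}\|z\|_A^t+(1-s)^{1-t}\|z'\|_A^t .
\]
The infimum of the right side over $s$ is $(\|z\|_A+\|z'\|_A)^t$, which proves the triangle inequality.

Applying $A$ to the certificate of $\D_j$ gives $\E\|x-\mu_j\|_A^t\le\sigma_t^t$. By Markov's inequality, $\|x-\mu_j\|_A\le2\sigma_t$ with probability at least $3/4$. Lemma~\ref{lem:borell} with $s=2\ln(1/\beta)$ now gives $\Pr(\|x-\mu_j\|_A>R)\le3^{-\ln(1/\beta)}\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $A$ be the gauge of Step 1, and let $\pi$ be the fraction of pairs with $\|x-x'\|_A>L=16R$. Then $2L^t\le\Phi(A)\le L^t+\pi H^t$, so $\pi\ge(L/H)^t=\theta$. This proves the first claim for $t>2$.

For $t=2$, every $v$ in Step 4 has $\|v\|_2^2=\sum_l\kappa_l=1$. Over a random $\zeta$, we have $\E\ip vz^2=\|z\|_A^2$ and $\E\ip vz^4\le3\|z\|_A^4$. If $\|z\|_A>16R$, the Paley--Zygmund inequality gives $|\ip vz|>8R$ with probability at least $3/16>1/6$. Some $\zeta$ therefore achieves this for a $\theta/6$ fraction of all pairs.

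In both learners, $U$ and $U'$ have at least $\lambda n$ points each and lie in one ball of radius at most $4R$. Before the call, all their pairs thus have $\|x-x'\|_V\le8R$. Adding a gauge never decreases a distance. So each addition lowers the number of pairs in $S\times S$ at distance at most $8R$ by at least $\theta\lambda^2n^2/6$. This can happen at most $T$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insep}]
Suppose that $|U^\circ|>\xi|U|$ and $|U'^\circ|>\xi|U'|$. Let $X,X',Z,Z'$ be independent and uniform on $U^\circ,U'^\circ,U,U'$, respectively. Put $M=\mu(X)$ and $M'=\mu(X')$. These are independent and range over means with labels $a$ and $b$. By~\eqref{eq:g0}, some unit vector $v$ has $\E|\ip v{M-M'}|^t\ge\gamma_0^t$. Define the pseudometric
\[
\varrho(z,z')=\min\{|\ip v{z-z'}|,H\},
\]
and write $\|\cdot\|_{L_t}$ for the $L_t$ norm of a random variable.

\emph{Lower bound.} By the definition of the core, each value of $(M,M')$ has probability at least $\lambda^2$. If the truncation at $H$ is active for one of these values, then $\E\varrho(M,M')^t\ge\lambda^2H^t=\gamma_0^t$. Otherwise the truncation changes nothing. In both cases, $\|\varrho(M,M')\|_{L_t}\ge\gamma_0$.

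\emph{Upper bound.} A nonempty core has at least $\lambda n$ points. By~\eqref{eq:tail}, the event $|\ip v{X-M}|>R$ has probability at most $2\beta/\lambda=2/T\le\theta/3$. Hence
\[
\E\varrho(M,X)^t\le R^t+\theta H^t/3\le L^t,
\]
and the same bound holds for $\varrho(X',M')$.

The test returned ``inseparable'', so every gauge has $\Phi<3L^t$. For the direction $v$, this says that $\E\varrho(Z,Z')^t<3L^t$. The terms of this average are nonnegative. Restricting one of the two variables to its core therefore gives
\[
\E\varrho(X,Z')^t\le3L^t/\xi,\qquad \E\varrho(Z,X')^t\le3L^t/\xi .
\]
Apply the triangle inequality along $M,X,Z',Z,X',M'$, and then Minkowski's inequality. Since $3^{1/t}\le\sqrt3$,
\[
\|\varrho(M,M')\|_{L_t}\le2L+3\sqrt3\,L\xi^{-1/t}<8L\xi^{-1/t}=\gamma_0 .
\]
This contradicts the lower bound.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:part}}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
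Each cell contains at least $m$ sample points, so there are at most $K/\epsilon$ cells. The typical points of one component are within distance $2R$ of each other. Since Step 2 has stopped, fewer than $m$ of them lie in $S_C\cap\cC_0$. Summing over components and adding the atypical points gives $|S_C\cap\cC_0|\le2\epsilon n$.

Fix a cell $s\ge1$. A label with $|U_{s,a}^\circ|>\xi|U_{s,a}|$ has a nonempty core, so $|U_{s,a}|\ge\lambda n$. Two such labels would have been tested against each other in the last round and found inseparable, contrary to Lemma~\ref{lem:insep}. So there is at most one. Let $\ell_s$ be that label, or any label if there is none.

For $a\ne\ell_s$, let $c_{s,a}$ and $o_{s,a}$ count the clean and the dirty points of $U_{s,a}$, and put $f_{s,a}=c_{s,a}-|U_{s,a}^\circ|$. Then $c_{s,a}\le\xi(c_{s,a}+o_{s,a})+f_{s,a}$, and hence
\[
c_{s,a}\le2\xi o_{s,a}+2f_{s,a}.
\]
Each pair of a cell and a component contributes less than $\lambda n$ to $\sum f_{s,a}$. This sum is therefore at most $(K/\epsilon)K\lambda n=\epsilon n$. It follows that the cells contain at most $2\xi|S_D|+2\epsilon n$ stray points. Adding $S_C\cap\cC_0$ completes the proof.
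\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Let $I$ be the number of stray points. In cell $s$, put $u=|U_{s,\ell_s}|$ and $r=(\sum_{a\ne\ell_s}|U_{s,a}|^2)^{1/2}$. The expected number of mistakes on $U_{s,\ell_s}$ is
\[
u\cdot\frac{r^2}{u^2+r^2}\le\frac r2\le\frac12\sum_{a\ne\ell_s}|U_{s,a}| .
\]
Every point counted on the right is dirty or stray. So the clean points that are not stray incur at most $(|S_D|+I)/2$ expected mistakes. Charge one mistake to each stray point and to each point of $S^0$ that the adversary replaced. By Proposition~\ref{prop:pure}, the expected number of mistakes on $S^0$ is at most
\[
\eta n+I+\tfrac12(\eta n+I)\le(\tfrac32+3\xi)\eta n+6\epsilon n .
\]
The probability of a mistake depends only on the component of a point and on the set $\cC_s$, $s\ge0$, that contains it. These sets are regions by Lemma~\ref{lem:progress}. By regularity, $\err_\D(h)$ differs from the average error on $S^0$ by at most $(K/\epsilon+1)\beta\le\epsilon$.
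\end{proof}

\section{Analysis of Algorithm~\ref{alg:cancel}}

\begin{proof}[Proof of Proposition~\ref{prop:cancel}]
Consider a removal of $U\cup U'$. By Lemma~\ref{lem:insep}, one of the two sets has a core of size at most $\xi m$. That set has at most $K\lambda n\le\epsilon m\le\xi m$ other clean points. The removal thus discards at least $(1-2\xi)m$ dirty points and at most $(1+2\xi)m$ clean ones. The total number of clean points removed is at most
\[
\frac{1+2\xi}{1-2\xi}\,\eta n\le(1+8\xi)\eta n .
\]

Consider the final $V$ and $\widehat S$. Let $J$ be the set of components with fewer than $m$ typical clean points in $\widehat S$. A point of $\bigcup_{j\in J}S_j^0$ was replaced by the adversary, was removed by the algorithm, is atypical, or is one of at most $K(m-1)\le\epsilon n$ typical survivors. There are thus at most $(2+8\xi)\eta n+2\epsilon n$ such points. Regularity for the region $\R^d$ gives $\sum_{j\in J}q_j\le(2+8\xi)\eta+3\epsilon$.

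Now let $j\notin J$ and $x\sim\D_j$. By Lemmas~\ref{lem:gauge} and~\ref{lem:progress}, $\|x-\mu_j\|_V\le R$ except with probability $T\beta\le\epsilon$. In that case $B_V(x,2R)$ contains at least $m$ typical points of component $j$ from $\widehat S$. Let $x'$ be one of them. If another label were also carried by $m$ points of $\widehat S\cap B_V(x,2R)$, the larger ball $B_V(x',4R)$ would satisfy the condition of the loop. The loop has ended, so $h(x)=y_j$.
\end{proof}

\section{Sample Complexity}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For an admissible gauge, $\{x:\|x-c\|_A\le r\}$ is a slab if $t=2$, and a sublevel set of a polynomial of degree $t$ otherwise. These sets have VC dimension $O(d_t)$. After padding with copies of $\emptyset$ and $\R^d$, every region is one fixed Boolean combination of $N=T(\lfloor K/\epsilon\rfloor+1)$ of them. By Lemma~\ref{lem:vc}, regions have VC dimension $O(d_tN\log N)$. For each $j$, apply that lemma to the events ``the point comes from component $j$ and lies in $\cC$'', and take a union bound over $j$. It suffices to take
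\[
n=O\Big(\frac{K^2}{\beta^2}\Big(d_tN\log N+\log\frac K\delta\Big)\Big),
\]
which has the stated form by~\eqref{eq:par}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:high}]
Run the algorithms with $\epsilon/8$ and $\xi/8$ in place of $\epsilon$ and $\xi$. By Lemma~\ref{lem:regular}, $S^0$ is regular with probability at least $1-\delta$. This event does not depend on the adversary. Lemma~\ref{lem:vote} then gives (a), and Proposition~\ref{prop:cancel} gives (b).

By Lemma~\ref{lem:progress}, Algorithm~\ref{alg:part} has at most $T+1$ rounds, each with at most $\lambda^{-2}$ tests. Algorithm~\ref{alg:cancel} makes at most $T+K/\epsilon$ tests. Every test, and every other step, takes time polynomial in $n$ and $(2d)^t$.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
For independent uniformly random $Y$ and $Y'$, an entry of $Y^\top Y'$ exceeds $p^{-1/4}/r$ in absolute value with probability at most $2e^{-\sqrt p/(2r^2)}$. For large $p$, a union bound gives a family of the required size with $\|Y^\top Y'\|_{\mathrm{op}}\le p^{-1/4}$ for all distinct members.

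We may assume $\chi>0$. Let $\phi=dQ/d\cN(0,I_r)-1$ and $\phi_Y(x)=\phi(Y^\top x)$. The difference in the statement equals $\E f\phi_Y$, where expectations are now under $\cN(0,I_p)$. Let $G_l$ be the degree-$l$ tensor of normalized Hermite coefficients of $\phi$. Then $G_l=0$ for $l\le t$, and $\sum_l\|G_l\|^2=\chi$. For distinct members,
\[
|\E\phi_Y\phi_{Y'}|=\Big|\sum_{l>t}\ip{G_l}{(Y^\top Y')^{\otimes l}G_l}\Big|\le\chi p^{-(t+1)/4}.
\]
Suppose that $N$ members satisfy the inequality of the lemma. Add up their functions $\phi_Y$, each with the sign of $\E f\phi_Y$, and apply Cauchy--Schwarz to the correlation of this sum with $f$. This gives
\[
2\chi N^2p^{-(t+1)/4}\le\chi N+\chi N^2p^{-(t+1)/4},
\]
so $N\le p^{(t+1)/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $\varphi$ be the standard normal density, let $G\sim\cN(\Delta,1)$, and let $P_l$ be the Legendre polynomials. Put $\psi=\sum_{l=0}^t\frac{2l+1}2\E[P_l(G)]\,P_l$. By orthogonality, $\int_{-1}^1\psi f=\E f(G)$ for every polynomial $f$ of degree at most $t$.

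We have $|P_l|\le1$ on $[-1,1]$ and $|P_l(x)|\le(2|x|)^l$ outside it. Hence $\E|P_l(G)|\le(1+2\Delta+2\sqrt t)^t\le(5\Delta)^t$ for $l\le t$. On $[-1,1]$ it follows that
\[
\xi|\psi|\le\tfrac12(t+1)^210^{-t}<\varphi(1).
\]
So $(\varphi-\xi\psi\mathbf 1_{[-1,1]})/(1-\xi)$ is a probability density, and we let it define $E$. The density of $Q$ is $\varphi+\xi\varphi(\cdot-\Delta)-\xi\psi\mathbf 1_{[-1,1]}$. It has the required moments, and its square divided by $\varphi$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write the labels as $\pm1$. All $o(1)$ terms refer to $d\to\infty$.

\medskip\noindent\textbf{Parts (a) and (b).}
Let $\xi=0$ for (a) and $\xi=(200\gamma)^{-t}$ for (b). Put $\Delta=4\gamma$, $\omega=\eta/(1-\xi)$ and $p=\lfloor d/2\rfloor-1$. Split the coordinates as $x=(z_0,z_1,z_2)\in\R^{d-2p}\times\R^p\times\R^p$. Choose, independently and uniformly, a sign $s$ and unit vectors $u,v$ from the family of Lemma~\ref{lem:hide} with $r=1$. Let $\D$ have the following identity-covariance Gaussian components.
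\[
\begin{array}{c|cccc}
\text{component}&1&2&3&4\\\hline
\text{mean}&(\Delta e_1,0,0)&(\Delta e_1,\Delta u,0)&(\Delta e_2,0,0)&(\Delta e_2,0,\Delta v)\\
\text{label}&+1&-1&s&-s\\
\text{weight}&1-2\omega&\eta&\omega&\xi\omega
\end{array}
\]
The unit vector $(e_1+se_2,-2u,-2sv)/\sqrt{10}$ classifies the means with margin $\Delta/\sqrt{10}\ge\gamma$, so $\D\in\mathcal F$.

Take $E$ and $Q$ from Lemma~\ref{lem:match}. Form $\widetilde\D$ by replacing component 2 with points of label $-s$ drawn from $\cN(\Delta e_2,I)\otimes\cN(0,I_p)\otimes E_v$. Together with component 4, these points have weight $\omega$, and their last block has law $Q_v$. Let $\D_0$ be obtained from $\widetilde\D$ by replacing this $Q_v$ with $\cN(0,I_p)$. In $\D_0$, the Gaussian at $(\Delta e_2,0,0)$ carries each label with weight $\omega$. Thus $\D_0$ does not depend on $s$, $u$ or $v$.

Fix the learner's random bits and run it on $\D_0$ with exact answers. This fixes its queries and its output $h$. In (a), $\widetilde\D=\D_0$. In (b), the expectation of a query $f$ under $\widetilde\D$ differs from that under $\D_0$ by $\omega(\E_{Q_v}\bar f-\E_{\cN(0,I_p)}\bar f)$, where $\bar f(z_2)$ is the average of $f(z_0,z_1,z_2,-s)$ over $z_0$ and $z_1$. By Lemma~\ref{lem:hide} and a union bound over the $2^{d^{1/4}}$ queries, all answers are valid for $\widetilde\D$ with probability $1-o(1)$.

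Let $\varepsilon_j$ be the error of $h$ on component $j$. Apply Lemma~\ref{lem:hide} with $t=0$ and the distribution $\cN(\Delta,1)$ to $\Pr(h(x)=+1)$, averaged over the other two blocks. With probability $1-o(1)$, this gives $\varepsilon_2\ge1-\varepsilon_1-o(1)$ and $\varepsilon_4\ge1-\varepsilon_3-o(1)$. With probability at least $\frac12$ over $s$, we also have $\varepsilon_3\ge\frac12$. Since $1-2\omega\ge\eta$, these events imply
\[
\err_\D(h)\ge\eta+\frac{(1+\xi)\omega}2-o(1)=\Big(\frac32+\frac\xi{1-\xi}\Big)\eta-o(1).
\]
For large $d$ this exceeds the error in the statement. Averaging over the random bits, some instance makes the learner fail with probability at least $\frac12-o(1)>\frac13$.

\medskip\noindent\textbf{Part (c).}
Gauss--Hermite quadrature with $t$ nodes gives a finitely supported distribution with the same first $t$ moments as $\cN(0,\frac12)$. Since $t$ is even, its nodes are at least some $c_t>0$ in absolute value. Take its $r$-fold product. By Carath\'eodory's theorem, some distribution $\nu$ on at most $(r+1)^t$ of the resulting points has the same moments up to degree $t$. Each of these points has norm at least $c_t\sqrt r$. The convolution $Q=\nu*\cN(0,\frac12I_r)$ agrees with $\cN(0,I_r)$ up to degree $t$ and has finite $\chi^2$-divergence from it.

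Take $p=d$ and a uniformly random $Y\in\mathcal Y$. Give the two labels equal weight, with instances drawn from $\cN(0,I_d)$ for label $+1$ and from $Q_Y$ for label $-1$. This is a mixture of $K\le(r+1)^t+1$ Gaussians with covariances at most $I_d$. The only positive mean is $0$, and every distribution on the negative means has an atom of mass at least $(r+1)^{-t}$. Choosing the direction of that atom shows that the mixture has $4t$-margin $c_t\sqrt r\,(r+1)^{-1/4}$. Fix $r$ large enough that this exceeds $\gamma\log K$.

Answer all queries as if $x\sim\cN(0,I_d)$ were independent of a uniform label. By Lemma~\ref{lem:hide}, with probability $1-o(1)$ all answers are valid and $\Pr(h(x)=+1)$ differs by $o(1)$ between the two classes. The error of $h$ is then at least $\frac12-o(1)$.
\end{proof}

\section{Margins of the Examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Let $M$ and $M'$ be as in Assumption~\ref{ass:margin}.

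(a) We have $2\gamma\le(F_a-F_b)(M)-(F_a-F_b)(M')\le2\|W(M-M')\|_2$. Summing over the rows of $W$,
\[
\gamma^2\le\E\|W(M-M')\|_2^2\le\|W\|_F^2\max_{\|v\|_2=1}\E\ip v{M-M'}^2 .
\]

(b) Let $c=\E M'$, and let $v_1,v_2,\dots$ be the at most $r$ unit normals on the path of $c$. The points $M$ and $M'$ reach different leaves, so one of them leaves this path. At the node where it leaves, it is at distance at least $\gamma$ from a hyperplane that separates it from $c$. Hence
\[
\gamma^2\le\sum_l\big(\ip{v_l}{M-c}^2+\ip{v_l}{M'-c}^2\big).
\]
By independence, the $l$-th term has expectation $\E\ip{v_l}{M-M'}^2$. One of these expectations is at least $\gamma^2/r$.

(c) Some value $(\mu,\mu')$ of $(M,M')$ has probability at least $K^{-2}$. Take $v$ parallel to $\mu-\mu'$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Borell's inequality~\cite{Bor74}]\label{lem:borell}
Let $\nu$ be a logconcave probability measure on $\R^d$, and let $B=-B$ be a closed convex set with $\nu(B)\ge\frac34$. Then $\nu(\R^d\setminus sB)\le3^{-(s+1)/2}$ for all $s\ge1$.
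\end{lemma}

\begin{lemma}[VC bounds, see~\cite{AB99}]\label{lem:vc}
Consider a class of sets of VC dimension at most $D\ge1$.
\begin{enumerate}[label=(\arabic*),nosep]
\item The sets obtained by applying a fixed Boolean function to $N\ge2$ of its members have VC dimension $O(DN\log N)$.
\item Given $O(\kappa^{-2}(D+\log\frac1\delta))$ independent samples, with probability at least $1-\delta$ the empirical frequency of every member is within $\kappa$ of its probability.
\end{enumerate}
\end{lemma}

\end{document}
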